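# A Drift-Free Proof of the Performance Guarantee for Online Energy Budgeting

Claude

*Autonomous unpublished manuscript*

***Abstract*—The eBud algorithm of Islam, Ren and Quan manages a virtualized data center under a long-term energy cap. Their main theorem bounds its energy overrun and its excess cost over a $T$-step lookahead oracle in terms of $C(T)=B+D(T-1)$, where $B$ and $D$ are finite constants. We prove both bounds in a few lines, under the original boundedness and feasibility assumptions and with explicit constants. The proof uses no Lyapunov function and no telescoping sum. It relies on two features of the setting: power is bounded, and eBud empties its deficit queue every $T$ slots. If $P$ bounds the power and $\delta$ is the amount by which $P$ exceeds the per-slot budget, then any $B\ge\delta^2$ and $D\ge\max\{\delta^2,\delta P/2\}$ are valid. An example shows that the condition on $B$ cannot be weakened in general.**

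## I. Introduction

A data center with a monthly energy cap has to spend its budget before it knows the month's workload. Islam, Ren and Quan [1] proposed an online algorithm for this problem, eBud, which records overspending in a virtual queue and uses the queue length as a price on energy. Their Theorem 1 states that eBud exceeds the cap by a bounded amount, and that its cost is within $O(1/V)$ of that of an oracle with $T$ slots of lookahead. Here $V$ is a control parameter.

The established route to such results is Neely's $T$-slot drift analysis [3], [4]. One bounds the change in the squared queue length, adds the cost, compares with the oracle, and telescopes over a frame. The resulting inequality gives the cost bound. It also bounds the final queue length, which a second telescoping sum converts into a bound on energy.

In this paper, we show that most of these steps can be omitted. After each reset, the queue grows at most linearly, so the cost bound follows from comparing eBud with the oracle in a single slot. The energy bound follows from the peak power limit. We obtain both inequalities in the form printed in [1], for all frame lengths, control parameters, workloads and prices that meet its assumptions.

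The theorem in [1] describes $B$ and $D$ as finite constants and leaves their values to a supplement [2], to which we did not have access. We therefore prove it for all constants above explicit thresholds, and we compare these thresholds with the constants that the drift method produces.

Sections II and III recall the model and the oracle. Section IV contains the algorithm, the theorem and its complete proof. Section V examines the constants, Section VI discusses earlier work, and Section VII concludes.

## II. Model

We use the model of [1]. There are $K$ time slots $t=0,\dots,K-1$ of equal length, so we identify the power drawn in a slot with its energy.

### A. Data Center

Server $i$ runs at a speed $x_i$ from a finite set $\mathcal S_i$. At utilization $u_i$, it draws power
$$[p_{i,s}+u_i\,p_{i,c}(x_i)]\cdot\mathbf 1_{(x_i>0)},$$
where the static power $p_{i,s}$ and the computing power $p_{i,c}(x_i)$ are nonnegative. Electricity costs $w(t)$ per unit in slot $t$.

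### B. Virtual Machines and Workload

Server $i$ hosts a set $\mathcal N_i$ of virtual machines, and this placement is exogenous. Machine $j\in\mathcal N_i$ receives CPU resource $c_{i,j}\ge0$, which determines its service rate $\mu_j$. Its jobs arrive at rate $\lambda_j(t)$. An active server has utilization
$$u_i=\sum_{j\in\mathcal N_i}\frac{\lambda_j(t)}{\mu_j}\cdot\frac{c_{i,j}}{x_i}.$$

## III. Problem Formulation

### A. Objective and Constraints

A decision is a pair $a=(\mathbf x,\mathbf c)$. Let $p_t(a)$ be its total power in slot $t$. Its cost, with delay weight $\beta\ge0$, is
$$g_t(a)=w(t)\,p_t(a)+\beta\sum_j\frac{\lambda_j(t)}{\mu_j-\lambda_j(t)}.$$
Given a peak power limit $\hat P$ and $\theta\in(0,1)$, let $\mathcal A_t$ be the set of decisions that satisfy, for all $i$ and $j$,
$$x_i\in\mathcal S_i,\qquad \sum_i\big(p_{i,s}+p_{i,c}(x_i)\big)\le\hat P,\qquad \sum_{j\in\mathcal N_i}c_{i,j}\le x_i,\qquad \lambda_j(t)\le\theta\mu_j .$$
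These are constraints (8)–(11) of [1]. The set $\mathcal A_t$ does not depend on earlier decisions.

The last two constraints give $u_i\le1$, and the second then gives $p_t(a)\le\hat P$. We may therefore fix a number $P$, for instance $P=\hat P$, such that
$$0\le p_t(a)\le P\qquad\text{for all } t \text{ and all } a\in\mathcal A_t. \tag{1}$$
With $Z$ denoting the total energy budget, put
$$z=Z/K,\qquad \delta=[P-z]^+ .$$
Thus no slot overspends its share $z$ of the budget by more than $\delta$.

### B. Offline Benchmark

Write $K=RT$. For $r=0,\dots,R-1$, frame $r$ consists of the slots $rT,\dots,rT+T-1$. In each frame, the oracle chooses decisions $a^*(t)\in\mathcal A_t$ of least average cost, subject to using at most $Z/R=Tz$ energy in that frame. Denote this least average cost by $G_r^*$, and the oracle's cost and power in slot $t$ by $g^*(t)$ and $p^*(t)$.

The assumptions are those of [1].

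*Boundedness assumption:* All arrival rates are finite.

*Feasibility assumption:* The oracle's problem has a feasible solution in every frame.

As in [1], the minima defining the oracle and the algorithm are taken to be attained. Let $g_{\min}$ be the least cost of any feasible decision in any slot. Then $G_r^*\ge g_{\min}$.

## IV. Online Energy Budgeting

### A. eBud

The algorithm has parameters $V_0,\dots,V_{R-1}>0$ and maintains a deficit queue $q(t)$.

**Algorithm 1** (eBud [1]). In slot $t$ of frame $r$:

1. If $t=rT$, set $q(t)=0$.
2. Choose $a(t)\in\mathcal A_t$ to minimize $V_r\,g_t(a)+q(t)\,p_t(a)$. Write $g(t)$ and $p(t)$ for its cost and power.
3. Set $q(t+1)=[q(t)+p(t)-z]^+$.

### B. Performance Analysis

The two inequalities below are (21) and (22) of [1].

**Theorem 1.** *Let the boundedness and feasibility assumptions hold, and let $C(T)=B+D(T-1)$, where*
$$B\ge\delta^2,\qquad D\ge\max\{\delta^2,\ \delta P/2\}. \tag{2}$$
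*For example, one may take $B=D=\hat P^2$. Then, for all positive integers $T,R$ with $K=RT$ and all $V_0,\dots,V_{R-1}>0$, eBud has the following properties.*

*a. Its average energy satisfies*
$$\frac1K\sum_{t=0}^{K-1}p(t)\le\frac ZK+\frac{\sum_{r=0}^{R-1}\sqrt{C(T)+V_r(G_r^*-g_{\min})}}{R\sqrt T}. \tag{3}$$

*b. Its average cost satisfies*
$$\frac1K\sum_{t=0}^{K-1}g(t)\le\frac1R\sum_{r=0}^{R-1}G_r^*+\frac{C(T)}R\sum_{r=0}^{R-1}\frac1{V_r}. \tag{4}$$

*Proof.* a. Since $C(T)\ge\delta^2T$ and $G_r^*\ge g_{\min}$, each square root in the numerator of (3) is at least $\delta\sqrt T$. The right side of (3) is therefore at least $z+\delta\ge P$. By (1), the left side is at most $P$.

b. Let $t=rT+k$ with $0\le k<T$. The queue is empty at time $rT$ and gains at most $\delta$ per slot, so $0\le q(t)\le k\delta$. The oracle's decision $a^*(t)$ is a candidate in Step 2. Together with (1), this gives
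$$V_r\big(g(t)-g^*(t)\big)\ \le\ q(t)\big(p^*(t)-p(t)\big)\ \le\ k\delta P. \tag{5}$$
The mean of $k$ over the frame is $(T-1)/2$. Hence the average cost of eBud in frame $r$ exceeds $G_r^*$ by at most
$$\frac{\delta P(T-1)}{2V_r}\le\frac{C(T)}{V_r}.$$
Averaging over $r$ gives (4). ∎

The proof gives more than the theorem states. Inequality (5) holds in every slot and against every decision in $\mathcal A_t$. So (4) remains true when the oracle is replaced by the cheapest policy that ignores the cap.

The proof also shows a limitation of the guarantee. Under (2), inequality (3) holds for every policy that meets the per-slot constraints, so it does not explain how closely eBud tracks its budget in practice. As we show next, the energy bound from the drift method has the same limitation.

## V. The Constants

The proof of Theorem 1 does not depend on this section. Its purpose is to show that the short proof does not come at the price of inflated constants.

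### A. Comparison with the Drift Method

Let $\sigma=\max\{\delta,z\}$, so that $|p_t(a)-z|\le\sigma$. The drift method starts from
$$q(t+1)^2\le q(t)^2+2q(t)(p(t)-z)+\sigma^2 .$$
It yields (4) with $\sigma^2T/2$ in place of $C(T)$, and it yields (3) with
$$\sigma^2T+2V_r(G_r^*-g_{\min})$$
under the square root. Bounds of this form, with $0$ in place of $g_{\min}$, appear in [8, Theorem 1].

Since $\delta\le\sigma$ and $P\le2\sigma$, condition (2) allows $B=D=\sigma^2$, that is, $C(T)=\sigma^2T$. Part a of Theorem 1 therefore implies the drift method's energy bound, which likewise holds for every policy.

For the cost bound alone, our coefficient $\delta P(T-1)/2$ can be larger or smaller than $\sigma^2T/2$, but it is always at most twice that value. The theorem of [1], however, uses one $C(T)$ in both parts. The next example shows that $C(T)=\sigma^2T/2$ is in general too small for (3).

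### B. The Condition on B Is Necessary

Fix any $0<z<P$. Take one server, one virtual machine and $K=R=T=1$, with
$$\lambda=1,\quad \mu=c,\quad \theta=\tfrac12,\quad \beta=1,\quad w=0,\quad Z=z.$$
Let the speeds be $\{0,2,3\}$ and the static power be zero. Let the computing powers at speeds $2$ and $3$ be $2z$ and $3P$, and let $\hat P=3P$.

The feasible decisions have $2\le c\le x$, utilization $1/x$ and cost $1/(c-1)$. They draw power $z$ at speed $2$ and power $P$ at speed $3$, so (1) holds.

The oracle must choose $x=c=2$, which gives $G_0^*=1$. Since its queue is empty, eBud chooses $x=c=3$, at cost $g_{\min}=1/2$. Inequality (3) becomes
$$\delta\le\sqrt{B+V_0/2}.$$
This holds for all $V_0>0$ only if $B\ge\delta^2$. In particular, if $z\le P/2$, then $\sigma=\delta$, and $B=\sigma^2/2$ fails for small $V_0$.

### C. A Smaller D for Tight Budgets

Bounding the queue increments by $P$ in the drift method leads to the value $D=P^2/2$. Condition (2) already allows this value when $z\ge P/3$. That range includes the simulation in [1], where $z$ exceeds 11 kW and $\hat P=25$ kW.

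For tighter budgets, $D=P^2/2$ is covered by the following supplement. Unlike Theorem 1, it borrows the telescoping of squares from [3], in a one-sided form.

**Proposition 2.** *Under the boundedness and feasibility assumptions, (3) and (4) also hold whenever $B\ge\delta^2$ and $D\ge\delta(P+z)/2$. In particular, they hold with $B=\delta^2$ and $D=P^2/2$ for every budget.*

*Proof.* If $\delta=0$, Theorem 1 applies. Assume then that $P=\delta+z$. The proof of (4) used only $B\ge0$ and $D\ge\delta P/2$, so it is unchanged.

For (3), fix a frame $r$ and index its slots by $k=0,\dots,T-1$. Let $q_T$ be the final queue length before the reset. We claim that
$$q_{k+1}^2-q_k^2\le q_kp_k+(k+1)\delta^2 .$$
This is clear if $d=q_{k+1}-q_k\le0$. Otherwise $d=p_k-z\le\min\{p_k,\delta\}$. The left side equals $q_kd+q_{k+1}d$, and $q_{k+1}\le(k+1)\delta$, which proves the claim.

By the first inequality in (5),
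$$q_kp_k\le V_r(g_k^*-g_{\min})+(T-1)\delta\,p_k^* .$$
Summing over $k$ and using $\sum_kp_k^*\le Tz$, we get
$$\frac{q_T^2}{T}\le V_r(G_r^*-g_{\min})+(T-1)\delta z+\frac{T+1}{2}\,\delta^2\le V_r(G_r^*-g_{\min})+C(T),$$
because $\delta z+\delta^2/2=\delta(P+z)/2\le D$.

Step 3 gives $\sum_k(p_k-z)\le q_T$. Summing this over the frames and dividing by $K=RT$ proves (3). The last assertion follows from $\delta(P+z)=P^2-z^2\le P^2$. ∎

## VI. Related Work

**Lyapunov optimization.** The lookahead benchmark and the $T$-slot drift analysis are due to Neely [3], [4]. Both ingredients of (5), namely the comparison with the oracle's decision and the linear bound on queue growth, are steps in that analysis. Our contribution is the observation that they suffice once the queue is reset in every frame. Neely's results also cover queues that are never reset, and our argument does not replace them. His simplified convergence analysis [5] concerns i.i.d. inputs and retains the quadratic Lyapunov function.

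**Energy budgeting.** The algorithm and the form of Theorem 1 come from [1]. Closely related guarantees are given for energy capping by Mahmud and Ren [6], and for carbon neutrality by Ren and He [7]. Sun, Zhou and Xu [8] use the same frame-by-frame reset for mobility management, and their explicit constants are the basis of our comparison in Section V-A. We know of no earlier proof of the eBud guarantee that avoids the drift inequality.

## VII. Conclusion

We proved the energy and cost bounds of eBud under the original assumptions, for all constants satisfying (2). The energy bound follows from the peak power limit, and the cost bound is the average of the single-slot inequality (5). The threshold for $B$ is the best possible in terms of $P$ and $z$. We do not claim that the thresholds for $D$ are optimal.

## References

[1] M. A. Islam, S. Ren, and G. Quan, "Online energy budgeting for virtualized data centers," in *MASCOTS*, 2013, pp. 424–433.

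[2] M. A. Islam, S. Ren, and G. Quan, supplementary materials to [1], listed there as reference [23].

[3] M. J. Neely, *Stochastic Network Optimization with Application to Communication and Queueing Systems*. Morgan & Claypool, 2010.

[4] M. J. Neely, "Universal scheduling for networks with arbitrary traffic, channels, and mobility," arXiv:1001.0960, 2010.

[5] M. J. Neely, "A simple convergence time analysis of drift-plus-penalty for stochastic optimization and convex programs," arXiv:1412.0791, 2014.

[6] A. S. M. H. Mahmud and S. Ren, "Online resource management for data center with energy capping," in *Feedback Computing Workshop*, 2013.

[7] S. Ren and Y. He, "COCA: Online distributed resource management for cost minimization and carbon neutrality in data centers," in *SC*, 2013.

[8] Y. Sun, S. Zhou, and J. Xu, "EMM: Energy-aware mobility management for mobile edge computing in ultra dense networks," arXiv:1709.02582, 2017.
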